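# The Exact Tracking Threshold of Decentralized Stochastic Compositional Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized stochastic compositional gradient descent, devices exchange their models while each keeps a private moving average of its inner function. A slower average has less noise but more lag. We determine how slow it may be. For the gossip and gradient-tracking methods of Gao and Huang, we find the exact critical averaging rate for every communication graph and every choice of device-dependent curvature bounds. Above this rate, both methods converge on all admissible nonconvex problems with batch size one. Below it, they oscillate forever on a noiseless one-dimensional problem, however small the steps. For gossip, the critical rate is the value of a semidefinite program on the graph. For gradient tracking, it is the smaller of two averages. It follows that communication can destabilize devices that converge in isolation. Gossip raises the critical rate by at most $(\sqrt2-1)/2$, which is sharp, whereas gradient tracking can raise it without bound.

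## 1 Introduction

Many learning objectives, including those of policy evaluation and meta-learning, apply a nonlinear function to an expectation. When the data are spread over $K$ devices, the problem takes the form

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^KF^{(k)}(x),\qquad F^{(k)}=f^{(k)}\circ g^{(k)},\tag{1}$$

where $g^{(k)}:\mathbb R^d\to\mathbb R^{d'}$ and $f^{(k)}:\mathbb R^{d'}\to\mathbb R$ are expectations that only device $k$ can sample.

Substituting one sample of $g^{(k)}$ into $\nabla f^{(k)}$ creates a bias, so stochastic compositional gradient descent (SCGD) [2] substitutes a moving average. Gao and Huang [1] gave the first decentralized versions, GP-DSCGD and GT-DSCGD, and introduced a hyperparameter $\gamma$. The model moves with step $\eta\beta$, gossip is damped by $\beta$, and the average is refreshed with weight $\gamma\beta$.

Lowering $\gamma$ reduces the variance of the average without shortening the model step, but it lengthens the lag. Existing analyses treat this lag as an error and require $\gamma/\eta$ to be large. Gossip also couples the lag of each device to the curvature of its neighbors. We therefore ask: *on a given network, how small can $\gamma$ be?*

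We answer this exactly for small $\beta$. Let $W$ be the mixing matrix and $\mathcal L=I-W$. Let $\rho_k$ and $\ell_k$ bound the inner and outer curvature on device $k$ (Assumption 5), and let $\bar\rho,\bar\ell$ be their means. For $\theta\in[0,1]^K$ and $\Theta=\operatorname{diag}(\theta)$, put

$$M(\theta)=\eta\operatorname{diag}\big(\theta_k\rho_k+(1-\theta_k)\ell_k\big)-\tfrac12(\Theta\mathcal L+\mathcal L\Theta).$$

The critical values of $\gamma$ are

$$\boxed{\ \gamma_{\rm GP}=\min_{\theta\in[0,1]^K}\lambda_{\max}\big(M(\theta)\big),\qquad\gamma_{\rm GT}=\eta\min\{\bar\rho,\bar\ell\}.\ }\tag{2}$$

Our contributions are the following.

- Above these values, the unmodified methods converge at rate $O(T^{-1/2})$. Below them, they can fail even on an objective that is a strongly convex quadratic throughout the region they visit.
- Under the assumptions of [1] alone, both thresholds equal $\eta\min\{C_fL_g,C_g^2L_f\}$. The smoothness constant of $F$ is the sum of these two products, but only the smaller one limits $\gamma$.
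- We quantify the effect of communication on stability and show that neither method dominates the other.

## 2 Related Works

### 2.1 Stochastic Compositional Optimization

SCGD was first analyzed with two timescales [2]. A correction to the inner estimator allows a single timescale [3]. Shen and Chen [4] obtain the rate $O(T^{-1/2})$ on one machine without the correction, under a sufficient condition on the step-size ratio. For affine $g$, noiseless SCGD is the heavy-ball method in its iterate-averaging form [5], which already suggests that lag need not be harmful.

The closest sharp results concern centralized gradient descent ascent. Li et al. [6] locate the critical step-size ratio for *local* convergence. Ha [7] uses a limit cycle to determine the order of the necessary ratio in nonconvex-PŁ games. Our thresholds are global, have exact constants, and include the network.

### 2.2 Decentralized Training Methods

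The theorems of [1] require $\gamma\ge3\sqrt6\,\eta C_g^2L_f$ for gossip and $\gamma\ge2\eta(19C_g^4L_f^2+C_f^2L_g^2)^{1/2}$ for gradient tracking. They also restrict $\eta$ through the spectral gap and use growing batches. Later methods improve the sample complexity by changing the inner estimator [8, 9]. We know of no earlier necessary condition on $\gamma$ for these methods. We use the standard view of gossip as descent on a penalized objective [10].

Several of our tools come from dynamical systems. Testing a recursion against a filtered velocity is a multiplier argument of Zames–Falb type [11], and our variance identity resembles the memory energy of Dafermos [12]. Smale [13] showed that diffusion can make stable cells oscillate. Our trapping argument is in the spirit of Yakubovich's oscillation criteria [14]. The new step is to give each device its own filter and to prove that this family of filters loses nothing.

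## 3 Decentralized Stochastic Compositional Optimization Methods

### 3.1 Problem Definition

A capital letter denotes the matrix whose rows are the corresponding local vectors, and such matrices carry the Frobenius inner product. A bar denotes the mean over devices. Let $\Pi=\mathbf 1\mathbf 1^\top/K$.

**Assumption 1.** The matrix $W=[w_{kj}]$ is nonnegative, symmetric and doubly stochastic, and $\lambda=\|W-\Pi\|_2<1$.

Both methods of [1] start from $x_0^{(k)}=x_0$. At iteration $t$, each device draws fresh independent samples $\xi_t,\zeta_t$. Omitting the superscript $(k)$, it sets $u_0=g(x_0;\xi_0)$ and computes

$$u_t=(1-\gamma\beta)u_{t-1}+\gamma\beta\,g(x_t;\xi_t)\quad(t\ge1),\qquad z_t=\nabla g(x_t;\xi_t)^\top\nabla f(u_t;\zeta_t).\tag{3}$$

### 3.2 The Gossip-based Method

GP-DSCGD updates the models by

$$X_{t+1}=X_t-\beta\mathcal LX_t-\eta\beta Z_t.\tag{4}$$

Its noiseless fixed points are the stationary points of

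$$\Phi(X)=\sum_kF^{(k)}(x^{(k)})+\frac1{2\eta}\langle X,\mathcal LX\rangle.$$

For this method we therefore put $\mathcal G_t=\frac1K\|\nabla\Phi(X_t)\|^2$ and $\Delta=F(x_0)-\frac1K\inf\Phi$.

### 3.3 The Gradient-Tracking-based Method

GT-DSCGD sets $S_{-1}=Z_{-1}=0$ and updates

$$S_t=WS_{t-1}+Z_t-Z_{t-1},\qquad X_{t+1}=X_t-\beta\mathcal LX_t-\eta\beta S_t.\tag{5}$$

For this method we put $\mathcal G_t=\|\nabla F(\bar x_t)\|^2$ and $\Delta=F(x_0)-\inf F$.

## 4 Convergence Analysis

### 4.1 Assumptions

We assume that $F$ is bounded below and that sampled values and gradients are unbiased. The next three assumptions come from [1].

**Assumption 2 (Smoothness).** Each $\nabla f^{(k)}$ is $L_f$-Lipschitz, and each $\nabla g^{(k)}$ is $L_g$-Lipschitz.

**Assumption 3 (Bounded gradient).** $\mathbb E\|\nabla f^{(k)}(u;\zeta)\|^2\le C_f^2$ and $\mathbb E\|\nabla g^{(k)}(x;\xi)\|^2\le C_g^2$.

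**Assumption 4 (Bounded variance).** $\mathbb E\|g^{(k)}(x;\xi)-g^{(k)}(x)\|^2\le\sigma_g^2$.

Thus each $F^{(k)}$ is $L_F$-smooth with $L_F=C_fL_g+C_g^2L_f$. We record the two kinds of curvature separately for each device.

**Assumption 5 (Curvature profile).** The numbers $\rho_k,\ell_k>0$ satisfy:

- (i) For every $u$, the function $x\mapsto\langle\nabla f^{(k)}(u),g^{(k)}(x)\rangle+\frac{\rho_k}2\|x\|^2$ is convex.
- (ii) For some $G_k>0$, the map $g^{(k)}$ is $G_k$-Lipschitz and $f^{(k)}-\frac{\ell_k}{2G_k^2}\|\cdot\|^2$ is concave.

This excludes no problem, since Assumptions 2–3 imply it with $\rho_k=C_fL_g$ and $\ell_k=C_g^2L_f$.

### 4.2 Convergence Rate and Threshold

Fix $W$, a profile $(\rho_k,\ell_k)_{k\le K}$, and $\eta,\gamma>0$.

**Theorem 1.** *Consider GP-DSCGD.*

*(a) If $\gamma>\gamma_{\rm GP}$, there are $C,\beta_0>0$ such that, under Assumptions 1–5, for all $0<\beta\le\beta_0$ and $T\ge1$,*

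$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le C\Big(\frac{1+\Delta}{\beta T}+\beta\Big).\tag{6}$$

*The constants depend only on $\eta$, $\gamma$, the margin $\gamma-\gamma_{\rm GP}$, $\max_k(\rho_k+\ell_k)$, and the constants in Assumptions 2–4.*

*(b) If $\gamma<\gamma_{\rm GP}$, there are a constant $c_*>0$ and a noiseless problem satisfying Assumptions 1–5, with $d=1$, $d'=2$, $x_0=0$ and bounded $F^{(k)}$, such that*

$$\frac1T\sum_{t<T}\mathcal G_t\ge c_*\qquad\text{whenever }0<\beta\le c_*\text{ and }\beta T\ge1/c_*.\tag{7}$$

*The iterates stay in a box on which $\Phi$ is a strongly convex quadratic.*

Taking $K=1$ shows that the threshold for all devices to converge in isolation is $\gamma_{\rm loc}=\eta\max_k\min\{\rho_k,\ell_k\}$. Call device $k$ *type I* if $\rho_k\le\ell_k$ and *type II* otherwise. Let $w_{\rm cut}\le1$ be the largest total weight that any device places on devices of the other type.

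**Corollary 1.** *On every network, $\gamma_{\rm GP}\le\gamma_{\rm loc}+\frac{\sqrt2-1}2\,w_{\rm cut}$. The constant cannot be improved.*

**Remark 1.** Since $\|X-\Pi X\|\le\|\mathcal LX\|/(1-\lambda)$, for GP-DSCGD we have

$$\|\nabla F(\bar x_t)\|\le\sqrt{\mathcal G_t}+\frac{\eta L_F}{1-\lambda}\big(\sqrt{\mathcal G_t}+C_fC_g\big).$$

The residual is the usual bias of gossip on heterogeneous data. It is absent from Theorem 1 of [1], whose proof identifies $g^{(k)}$ with the mean inner function in its Eq. (36). Our $\Delta$ is finite, since it is at most $F(x_0)-\inf F+\eta C_f^2C_g^2/(2(1-\lambda))$.

**Theorem 2.** *For GT-DSCGD, both parts of Theorem 1 hold with $\gamma_{\rm GT}$ in place of $\gamma_{\rm GP}$, with $F$ in place of $\Phi$, and with (6) replaced by*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|^2\le C\Big(\frac{1+\Delta}{\beta T}+\beta+\frac{\beta^2}{(1-\lambda)^2}\Big).\tag{8}$$

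**Corollary 2.** *Fix positive $C_f,C_g,L_f,L_g$. For the class defined by Assumptions 1–4, both methods have the threshold $\eta\min\{C_fL_g,C_g^2L_f\}$ on every network. Below it, (7) holds for $\|\nabla F(\bar x_t)\|^2$ on a problem with identical devices.*

**Remark 2.** Above the threshold, the choice $\beta\asymp T^{-1/2}$ lets GT-DSCGD reach mean squared gradient $\epsilon$ with $O(\epsilon^{-2}+\epsilon^{-1}(1-\lambda)^{-2})$ samples per device. The order $\epsilon^{-2}$ is known for related methods [4, 8, 9]. The new result is the exact range of $\gamma$ in which it holds. We do not claim linear speedup.

### 4.3 Proof Sketch

**Convergence.** The inner estimator lags by $1/(\gamma\beta)$ iterations. For the analysis only, device $k$ averages its *model* over a fraction $\theta_k$ of that time. We pair the update with the velocity of this average. The fraction $\theta_k$ of the lag is then paid for by inner curvature, and the remainder by outer curvature (Lemma 2). The gossip term contributes $\frac12(\Theta\mathcal L+\mathcal L\Theta)$. The resulting dissipation is proportional to the quadratic form of $\gamma I-M(\theta)$.

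**Oscillation.** The program (2) has a saddle point (Lemma 4). Its optimality conditions give a quadratic problem whose dynamics have a double zero eigenvalue and are otherwise stable (Lemma 5). We move a little curvature from the inner to the outer function near the minimizer, and move it the other way farther out. This transfer preserves the objective, but it traps the iterates in a compact set that excludes the equilibrium (Lemma 6).

## 5 Examples

The following examples are analytic. They use the dual formula (12).

### 5.1 Model-Agnostic Meta-Learning

Suppose each device holds one task, with $g^{(k)}(x)=x-\alpha\nabla l_k(x)$ and $L_2$-Lipschitz Hessian $\nabla^2l_k$. Then $L_g=\alpha L_2$ is valid, so $\gamma>\eta\alpha C_fL_2$ suffices for both methods. This requirement vanishes with the adaptation step $\alpha$. The requirements of [1] remain at least of order $\eta L_f$.

### 5.2 Two Types of Devices on a Ring

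Take a ring of even size $K\ge4$ with edge weight $w<1/2$. Half the devices have $(\rho_k,\ell_k)=(\underline L,\overline L)$ and half have $(\overline L,\underline L)$, where $\eta(\overline L-\underline L)\ge\sqrt2$.

Suppose the types alternate. In (12), choose $v$ proportional to $1$ on type I and to $1+\sqrt2$ on type II. The resulting lower bound equals the upper bound of Corollary 1, so

$$\gamma_{\rm loc}=\eta\underline L,\qquad\gamma_{\rm GP}=\eta\underline L+(\sqrt2-1)w,\qquad\gamma_{\rm GT}=\eta(\underline L+\overline L)/2.$$

For $\gamma_{\rm loc}<\gamma<\gamma_{\rm GP}$, Theorem 1 gives a problem on which every device converges alone but the network oscillates. As $\overline L\to\infty$, the gossip threshold stays fixed while the gradient-tracking threshold diverges.

If the types instead occupy two arcs, Corollary 1 shows that $\gamma_{\rm GP}-\gamma_{\rm loc}$ is at most half as large. The threshold therefore depends on where the devices sit, even when $W$ is fixed.

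### 5.3 One Difficult Device

Let $\rho_1=\ell_1=\overline L$, and let all other curvatures equal $\underline L$. Taking $v$ to be the first coordinate vector in (12) gives $\gamma_{\rm GP}\ge\eta\overline L-1$, while $\gamma_{\rm GT}=\eta(\overline L+(K-1)\underline L)/K$. The choices $\theta=\mathbf 0$ and $\theta=\mathbf 1$ show that $\gamma_{\rm GP}\le K\gamma_{\rm GT}$ always holds. As $\overline L\to\infty$, gradient tracking thus approaches its largest possible advantage, a factor of $K$.

## 6 Conclusion

We determined the slowest safe averaging rate of both decentralized SCGD methods on every network. Problems that are locally quadratic and strongly convex already attain the worst case. The behavior exactly at the threshold and the threshold for large $\beta$ remain open.

## References

[1] H. Gao and H. Huang. Fast training methods for stochastic compositional optimization problems. NeurIPS, 2021.

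[2] M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Math. Program., 2017.

[3] T. Chen, Y. Sun and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. arXiv:2008.10847.

[4] H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.

[5] O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.

[6] H. Li, F. Farnia, S. Das and A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. arXiv:2207.00957.

[7] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.

[8] S. Zhao and Y. Liu. Distributed stochastic compositional optimization problems over directed networks. Preprint, 2022.

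[9] H. Gao. Decentralized multi-level compositional optimization algorithms with level-independent convergence rate. AISTATS, 2024.

[10] J. Zeng and W. Yin. On nonconvex decentralized gradient descent. IEEE Trans. Signal Process., 2018.

[11] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[12] C. M. Dafermos. Asymptotic stability in viscoelasticity. Arch. Ration. Mech. Anal., 1970.

[13] S. Smale. A mathematical model of two cells via Turing's equation. Lectures on Mathematics in the Life Sciences, 1974.

[14] V. A. Yakubovich. Frequency-domain criteria for oscillation in nonlinear systems with one stationary nonlinear component. Siberian Math. J., 1973.

# A Appendix

Throughout, $a=\gamma\beta$. For a sequence $h$, write $\delta h_t=h_{t+1}-h_t$ and $\mathcal E(h)=\sum_{t<T}\|\delta h_t\|^2$. Functions act on sequences term by term.

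## A.1 Convergence Above the Threshold

For $c\in(0,1)$, define the moving average $A_ch$ by

$$(A_ch)_0=h_0,\qquad(A_ch)_{t+1}=(1-c)(A_ch)_t+ch_t.$$

Then $(A_ch)_t=\sum_s\pi_t(s)h_s$ for probability weights $\pi_t$ that depend on $c$ but not on $h$. Let $\operatorname{Var}_t(h)$ be the variance of $h$ under $\pi_t$. The operators $A_c$ commute, because they fix constants and act as causal convolutions on sequences with $h_0=0$.

**Lemma 1.** *For every sequence $h$:*

1. $\operatorname{Var}_T(h)\le\mathcal E(A_ch)/c$.
2. $\frac c2\sum_{t<T}\sum_s\pi_t(s)\|h_t-h_s\|^2\le\mathcal E(A_ch)/c$.
3. $\mathcal E(A_c\,g(h))\le G^2\mathcal E(A_ch)$ *for every $G$-Lipschitz map $g$.*
4. $\mathcal E(A_ch)\le\mathcal E(h)$ *and* $\|h_T-(A_ch)_T\|^2\le\mathcal E(h)/c$.

*Proof.* Let $r_t=h_t-(A_ch)_t$, so that $\delta(A_ch)_t=cr_t$. The formula for the variance of a mixture gives $\operatorname{Var}_{t+1}=(1-c)\operatorname{Var}_t+c(1-c)\|r_t\|^2$, with $\operatorname{Var}_0=0$. Summing,

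$$\operatorname{Var}_T(h)+c\sum_{t<T}\operatorname{Var}_t(h)=\frac{1-c}c\,\mathcal E(A_ch).$$

This proves claim 1. It proves claim 2 because $\sum_s\pi_t(s)\|h_t-h_s\|^2=\|r_t\|^2+\operatorname{Var}_t(h)$. It proves claim 3 because $\operatorname{Var}_t(g(h))\le G^2\operatorname{Var}_t(h)$. Finally, $r_t=\sum_{s<t}(1-c)^{t-1-s}\delta h_s$, so claim 4 follows from Young's convolution inequality and Cauchy–Schwarz. ∎

The next lemma concerns one device, whose index we omit.

**Lemma 2.** *Let $a<\theta\le1$. For an arbitrary sequence $y$, put*

$$\hat y=A_{a/\theta}\,y,\qquad\tilde u=A_a\,g(y),\qquad q_t=\nabla g(y_t)^\top\nabla f(\tilde u_t).$$

*Then $\mathcal E(\tilde u)\le C_g^2\mathcal E(\hat y)$, and*

$$\sum_{t<T}\langle q_t,\delta\hat y_t\rangle\ge f(g(\hat y_T))-f(g(y_0))-\Big(\frac{\theta\rho+(1-\theta)\ell}a+\frac\ell{2\theta}\Big)\mathcal E(\hat y)-\frac{5C_fC_g}\theta\sqrt{\frac{\mathcal E(\hat y)}a}.$$

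*Proof.* Put $c=a/\theta$, $m=A_c\,g(y)$ and $n=A_c\tilde u=A_am$. Since $\delta n_t=c(\tilde u_t-n_t)=a(m_t-n_t)$,

$$\tilde u=\theta m+(1-\theta)n.\tag{9}$$

By Lemma 1(3), Lemma 1(4) and (9), each of $\mathcal E(m),\mathcal E(n),\mathcal E(\tilde u)$ is at most $\min\{G,C_g\}^2\mathcal E(\hat y)$, where $G$ is the constant in Assumption 5.

Write $f'_t=\nabla f(\tilde u_t)$. Assumption 5(i) gives

$$\langle q_t,y_t-y_s\rangle\ge\langle f'_t,g(y_t)-g(y_s)\rangle-\tfrac\rho2\|y_t-y_s\|^2.$$

Multiply by $c\pi_t(s)$, sum over $s$ and $t<T$, and apply Lemma 1(2):

$$\sum_t\langle q_t,\delta\hat y_t\rangle\ge\sum_t\langle f'_t,\delta m_t\rangle-\frac{\theta\rho}a\mathcal E(\hat y).$$

Assumption 5(ii) gives $f(u)\le f(\tilde u_t)+\langle f'_t,u-\tilde u_t\rangle+\frac\ell{2G^2}\|u-\tilde u_t\|^2$ for all $u$. First take $u=\tilde u_{t+1}$. Then take $u=\tilde u_s$ and average as above. With $\hat f=A_cf(\tilde u)$, we obtain

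$$\sum_t\langle f'_t,\delta\tilde u_t\rangle\ge f(\tilde u_T)-f(\tilde u_0)-\frac\ell2\mathcal E(\hat y),\qquad\sum_t\langle f'_t,\delta n_t\rangle\le\hat f_T-f(\tilde u_0)+\frac\ell c\mathcal E(\hat y).$$

By (9), $\theta\,\delta m_t=\delta\tilde u_t-(1-\theta)\delta n_t$. Hence

$$\sum_t\langle f'_t,\delta m_t\rangle\ge\frac{f(\tilde u_T)-(1-\theta)\hat f_T}\theta-f(g(y_0))-\Big(\frac{(1-\theta)\ell}a+\frac\ell{2\theta}\Big)\mathcal E(\hat y).$$

It remains to bound the terminal term. Put $r=C_g\sqrt{\mathcal E(\hat y)/a}$. Lemma 1(1) gives $\|m_T-g(\hat y_T)\|\le r$ and $\operatorname{Var}_T(\tilde u)\le r^2$. Lemma 1(4) gives $\|m_T-n_T\|\le r$. Since $f$ is $C_f$-Lipschitz,

$$f(\tilde u_T)\ge f(g(\hat y_T))-2C_fr,\qquad\hat f_T\le f(g(\hat y_T))+3C_fr.$$

Combining these inequalities proves the lemma. ∎

We now treat both methods together. Let $P=I$ for gossip and $P=\Pi$ for gradient tracking, and put $Y_t=PX_t$. Since $\Pi S_t=\Pi Z_t$, in both cases

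$$\delta Y_t+\beta\mathcal LY_t+\eta\beta PZ_t=0,\qquad\mathcal G_t=\tfrac1K\|P\nabla\Phi(Y_t)\|^2.\tag{10}$$

Define $\tilde u^{(k)}$ and $q^{(k)}$ from the rows $y^{(k)}$ as in Lemma 2. Let $\mathbb E_t$ condition on the samples drawn before iteration $t$. Let $\mathcal R$ be the expression in parentheses in (6) or (8), according to the method. The letter $C$ denotes constants with the dependence allowed in Theorem 1(a).

**Lemma 3.** *If $\beta\le1/2$ and $a<1$, then*

$$\mathbb E\,\mathcal E(Y)\le C\beta^2KT,\qquad\sum_{t<T}\mathbb E\|\mathbb E_tZ_t-Q_t\|^2\le CKT\mathcal R.$$

*If $Z_t$ is uniformly bounded, then also $X_t-Y_t=O(\beta)$ uniformly in $t$.*

*Proof.* Assumption 3 gives $\mathbb E\|Z_t\|^2\le KC_f^2C_g^2$. Project on an eigenvector of $\mathcal L$ with eigenvalue $\mu\in[0,2]$, and let $\mathsf d$ be the unit delay. The filter

$$R=\frac{1-\mathsf d}{1-(1-\beta\mu)\mathsf d}=1-\frac{\beta\mu\,\mathsf d}{1-(1-\beta\mu)\mathsf d}$$

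has coefficients of total absolute value at most $2$. Since $\mathcal LY_0=0$, Eq. (10) gives $\delta Y=-\eta\beta R\,PZ$ on this component. Young's inequality proves the first bound.

For gradient tracking and $\mu>0$, Eq. (5) gives

$$X=-\eta\beta\,\frac{\mathsf d\,R}{1-(1-\mu)\mathsf d}\,Z$$

on this component. These coefficients have total absolute value at most $2\eta\beta/(1-\lambda)$. This proves the last claim, and shows that $\sum_t\mathbb E\|X_t-Y_t\|^2\le CKT\mathcal R$. For gossip, $X_t=Y_t$.

On each device, let $e_t=g(x_t;\xi_t)-g(x_t)$. Then

$$u_t-\tilde u_{t+1}=(1-a)^te_0+a\sum_{s=1}^t(1-a)^{t-s}\big(e_s+g(x_s)-g(y_s)\big).$$

The $e_s$ are martingale differences, so

$$\sum_t\mathbb E\|u_t-\tilde u_{t+1}\|^2\le2\sigma_g^2(a^{-1}+aT)+2C_g^2\sum_t\mathbb E\|x_t-y_t\|^2.$$

Also $\mathcal E(\tilde u)\le C_g^2\mathcal E(y)$ by Lemma 1(4). Therefore $\sum_{k,t}\mathbb E\|u^{(k)}_t-\tilde u^{(k)}_t\|^2\le CKT\mathcal R$.

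Finally, $\tilde u_t$ is known before iteration $t$, and hence

$$\mathbb E_tz_t-q_t=(\nabla g(x_t)-\nabla g(y_t))^\top\nabla f(\tilde u_t)+\mathbb E_t\big[\nabla g(x_t;\xi_t)^\top(\nabla f(u_t)-\nabla f(\tilde u_t))\big].$$

Its squared norm is at most $2C_f^2L_g^2\|x_t-y_t\|^2+2C_g^2L_f^2\,\mathbb E_t\|u_t-\tilde u_t\|^2$. Summing proves the second bound. ∎

**Proof of Theorems 1(a) and 2(a).** Let $\kappa>0$ be the margin between $\gamma$ and the threshold. For gossip, let $\theta^*$ attain the minimum in (2). For gradient tracking, let $\theta^*=\mathbf 1$ if $\bar\rho\le\bar\ell$, and $\theta^*=\mathbf 0$ otherwise. Put

$$\tau=\min\Big\{1,\frac\kappa{2\eta\max_k\rho_k}\Big\},\qquad\theta=(1-\tau)\theta^*+\tau\mathbf 1,\qquad\beta_0=\min\Big\{\frac12,\frac\tau{2\gamma}\Big\}.$$

Both thresholds are positive, since $\mathbf 1^\top M(\cdot)\mathbf 1>0$. Also $M$ is affine and $M(\mathbf 1)\preceq\eta\max_k\rho_k\,I$. It follows that

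$$\langle D,M(\theta)D\rangle\le(\gamma-\kappa/2)\|D\|^2\qquad\text{whenever }PD=D.\tag{11}$$

Let $\hat y^{(k)}=A_{a/\theta_k}y^{(k)}$, $D_t=\delta\hat Y_t$ and $\hat{\mathcal E}=\mathcal E(\hat Y)\le\mathcal E(Y)$. Then $Y_t=\hat Y_t+\Theta D_t/a$ and $D_0=0$, and $D_t$ is known before iteration $t$. Moreover $PD_t=D_t$, because $\theta$ is constant in the case of gradient tracking.

We pair (10) with $D_t$, sum over $t<T$, and bound the three terms.

First, $\delta Y_t=D_t+\Theta\,\delta D_t/a$. Summation by parts and the identity $\delta D_t=a\Theta^{-1}(\delta Y_t-D_t)$ give

$$\sum_t\langle D_t,\delta Y_t\rangle\ge\hat{\mathcal E}-\frac1{2a}\sum_t\langle\delta D_t,\Theta\,\delta D_t\rangle\ge\hat{\mathcal E}-\frac{2a}\tau\mathcal E(Y).$$

Second, $\mathcal L\hat Y_0=0$ and $0\preceq\mathcal L\preceq2I$ give

$$\beta\sum_t\langle D_t,\mathcal LY_t\rangle\ge\frac\beta2\langle\hat Y_T,\mathcal L\hat Y_T\rangle-\beta\hat{\mathcal E}+\frac1\gamma\sum_t\langle D_t,\mathcal L\Theta D_t\rangle.$$

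Third, write $Z_t=Q_t+(Z_t-Q_t)$ and apply Lemma 2 on each device. Adding the three bounds yields

$$\begin{aligned}\hat{\mathcal E}-\frac1\gamma\sum_t\langle D_t,M(\theta)D_t\rangle\le{}&\eta\beta\big(\Phi(X_0)-\Phi(\hat Y_T)\big)+C\beta\,\mathcal E(Y)\\&+C\sqrt{\beta K\hat{\mathcal E}}-\eta\beta\sum_t\langle D_t,Z_t-Q_t\rangle.\end{aligned}$$

Take expectations and use (11), Lemma 3 and Cauchy–Schwarz:

$$\frac\kappa{2\gamma}\mathbb E\hat{\mathcal E}\le\eta\beta K\Delta+C\beta^3KT+C\big(\sqrt{\beta K}+\beta\sqrt{KT\mathcal R}\big)\sqrt{\mathbb E\hat{\mathcal E}}.$$

Thus $\mathbb E\hat{\mathcal E}\le C\beta^2KT\mathcal R$.

On each device, $g(y_t)-\tilde u_t=\delta\tilde u_t/a$. Lemma 2 therefore bounds the total expected squared lag by $C_g^2\,\mathbb E\hat{\mathcal E}/a^2\le CKT\mathcal R$. Let $N_t$ have rows $\mathbb E_tz_t^{(k)}-\nabla F^{(k)}(y_t^{(k)})$. The lag bound and Lemma 3 give $\sum_t\mathbb E\|N_t\|^2\le CKT\mathcal R$.

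Now $\mathbb E_t\delta Y_t=-\eta\beta P(\nabla\Phi(Y_t)+N_t)$, and $\Phi$ is $(L_F+2/\eta)$-smooth. Hence

$$\mathbb E_t\Phi(Y_{t+1})\le\Phi(Y_t)-\frac{\eta\beta}2\|P\nabla\Phi(Y_t)\|^2+\frac{\eta\beta}2\|N_t\|^2+C\,\mathbb E_t\|\delta Y_t\|^2.$$

Taking expectations, summing and dividing by $\eta\beta KT/2$ proves (6) and (8). ∎

## A.2 Oscillation Below the Threshold

**Lemma 4.** *The function $v^\top M(\theta)v$ has a saddle point over $\theta\in[0,1]^K$ and unit vectors $v\ge0$. Moreover,*

$$\gamma_{\rm GP}=\max_{v\ge0,\ \|v\|=1}\ \sum_k\min\big\{\eta\ell_kv_k^2,\ \eta\rho_kv_k^2-v_k(\mathcal Lv)_k\big\}.\tag{12}$$

*Proof.* The off-diagonal entries of $M(\theta)$ are $w_{kj}(\theta_k+\theta_j)/2\ge0$, so its largest eigenvalue is attained at some $v\ge0$. For the same reason, $v^\top M(\theta)v$ is concave in the probability vector $(v_k^2)_k$. It is continuous, and affine in $\theta$, so the minimax theorem gives a saddle point. Minimizing over each $\theta_k$ gives (12). ∎

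Replacing $(f^{(k)},\eta)$ by $(\eta f^{(k)},1)$, and scaling the profile accordingly, changes neither the iterates nor the thresholds. We assume $\eta=1$ for the rest of this subsection.

For $H=\operatorname{diag}(h_k)$ and $B=\operatorname{diag}(b_k)$, define

$$\Sigma=\mathcal L+H+B,\qquad J=\begin{pmatrix}-\mathcal L-H&-B\\\gamma I&-\gamma I\end{pmatrix},\qquad\mathcal T(p)=pI+\Sigma-\frac p{p+\gamma}B.$$

The characteristic polynomial of $J$ is

$$\chi(p)=\det\big((p+\gamma)\mathcal T(p)\big)=\det\big(p^2I+p(\gamma I+\Sigma-B)+\gamma\Sigma\big).$$

If $\Sigma\succeq0$ has kernel spanned by a unit vector $v$, Jacobi's formula gives

$$\chi(0)=0,\qquad\chi'(0)=c_\Sigma\,(\gamma-v^\top Bv)\quad\text{with }c_\Sigma>0.\tag{13}$$

Call $(H,B)$ *critical* if $\Sigma$ has this form, $v^\top Bv=\gamma$, and $J$ has exactly two eigenvalues in the closed right half-plane, counted with multiplicity. By (13), both are zero.

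**Lemma 5.** *If $\gamma<\gamma_{\rm GP}$, there is a critical pair with $h_k>-\rho_k$ and $b_k<\ell_k$ for all $k$.*

*Proof.* **Step 1: a pair on part of the network.** The value in (2) is continuous in the profile and vanishes for the zero profile. So for some $s\in(0,1)$, the profile $(\rho',\ell')=s(\rho,\ell)$ has threshold exactly $\gamma$. Let $(\theta,v)$ be its saddle point and $M$ its matrix at $\theta$. Then $M\preceq\gamma I$ and $Mv=\gamma v$.

Let $\mathcal I$ be a connected component of the graph induced on $\{k:v_k>0\}$. For $k\in\mathcal I$, put

$$r_k=(\mathcal Lv)_k/v_k,\qquad b_k=\min\{\ell'_k,\ \rho'_k-r_k\},\qquad h_k=-r_k-b_k.$$

Then $h_k\ge-\rho'_k$ and $b_k\le\ell'_k$. Since $\theta$ minimizes $v^\top M(\cdot)v$, the first inequality is an equality when $\theta_k>0$, and the second when $\theta_k<1$.

Until Step 3, replace all matrices by their principal submatrices on $\mathcal I$, and replace $v$ by its normalized restriction. The original $v$ vanishes on all outside neighbors of $\mathcal I$, so we have $Mv=\gamma v$ and $\Sigma v=0$. The matrix $\Sigma$ is irreducible with nonpositive off-diagonal entries, and $v>0$. By Perron–Frobenius, $\Sigma\succeq0$ with kernel spanned by $v$. The equality cases above give

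$$M=B-\tfrac12(\Theta\Sigma+\Sigma\Theta),\qquad(I-\Theta)B=\operatorname{diag}\big((1-\theta_k)\ell'_k\big).$$

In particular, $v^\top Bv=\gamma$.

**Step 2: its spectrum.** For $p\ne0$ with $\operatorname{Re}p\ge0$, direct multiplication shows that the Hermitian part of $(\frac\gamma pI+\Theta)\mathcal T(p)$ is

$$(\gamma I-M)+\operatorname{Re}\Big(\frac\gamma p\Big)\Sigma+\operatorname{Re}(p)\,\Theta+\operatorname{Re}\Big(\frac p{p+\gamma}\Big)(I-\Theta)B.\tag{14}$$

All four terms are positive semidefinite, and the last scalar coefficient is positive.

Suppose that $\mathcal T(p)\varphi=0$ with $\varphi\ne0$. Then $M\varphi=\gamma\varphi$, and $\varphi_k=0$ whenever $\theta_k<1$. The vector $|\varphi|$ is also a top eigenvector of $M$. If $\varphi_k\ne0$, then $\theta_k=1$, so $M_{jk}>0$ for every neighbor $j$, which forces $\varphi_j\ne0$. By connectivity, $\Theta=I$. Then $M$ is irreducible, so $\varphi$ is a multiple of $v$, and $Bv=\gamma v$. This gives $\mathcal T(p)v=\frac{p^2}{p+\gamma}v\ne0$, a contradiction.

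For small real $p>0$, the last two terms of (14) sum to at least $cpI$ for some $c>0$. The smallest singular value of $\mathcal T(p)$ is therefore at least a constant times $p^2$. The others stay bounded below, because $\mathcal T(0)=\Sigma$ has a one-dimensional kernel. So $\det\mathcal T$ vanishes at zero to order at most two. By (13), the order is exactly two.

**Step 3: the remaining devices.** If $\mathcal I$ is the whole network, we are done. Otherwise, put $h_k=n$ and $b_k=0$ outside $\mathcal I$, and let $n\to\infty$.

Let $e_n$ be the smallest eigenvalue of the full matrix $\Sigma_n$. By Perron–Frobenius it is simple, with a positive unit eigenvector $v_n$. The test vector $(v,0)$ gives $e_n\le0$, so the part of $v_n$ outside $\mathcal I$ is $O(n^{-1/2})$. Consequently $e_n\to0$, $v_n\to(v,0)$, and $e'_n:=v_n^\top Bv_n-\gamma\to0$.

Replace $(\Sigma_n,B)$ by $(\Sigma_n-e_nI,\ B-e'_nI)$. This changes $H$ and $B$ by $o(1)$, so the strict curvature bounds hold for large $n$. The first two conditions for criticality now hold exactly.

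On $\operatorname{Re}p\ge-\gamma/2$, the block of the new matrix $\mathcal T_n(p)$ outside $\mathcal I$ has an inverse of norm $O(1/n)$. Its Schur complement therefore differs from the matrix $\mathcal T(p)$ of Step 2 by a uniform $o(1)$. Both matrices equal $pI+O(1)$, so the zeros of their determinants lie in a fixed disc. Choose $\mu\in(0,\gamma/2)$ such that $\det\mathcal T$ has no zeros with $-\mu\le\operatorname{Re}p<0$. By Rouché's theorem, $\det\mathcal T_n$ has exactly two zeros with $\operatorname{Re}p>-\mu$ for large $n$. By (13), both are at the origin, so the pair is critical. ∎

Let $\operatorname{sat}$ denote entrywise projection onto $[-1,1]$. For $0<\sigma\le\nu$, define

$$\tilde\phi_k'(x)=(h_k+\sigma+\nu)x-2\nu\operatorname{sat}(x),\qquad\tilde\psi_k'(u)=(b_k-\nu)u+2\nu\operatorname{sat}(u).\tag{15}$$

Their sum at a common argument $x$ is $(h_k+b_k+\sigma)x$. For $\omega=(X,U)\in\mathbb R^{2K}$, put

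$$\mathcal V(\omega)=\big(-\mathcal LX-\tilde\phi'(X)-\tilde\psi'(U),\ \gamma(X-U)\big).$$

**Lemma 6.** *Let $(H,B)$ be critical, with kernel vector $v$. There are arbitrarily small $0<\sigma\le\nu$ and a compact set $\mathcal K$ containing $(v,v)$ but not $0$ with the following property. For every $C_1$ and all sufficiently small $\beta$,*

$$\omega\in\mathcal K,\quad\|\omega'-\omega-\beta\mathcal V(\omega)\|\le C_1\beta^2\quad\Longrightarrow\quad\omega'\in\mathcal K.$$

*Proof.* Let $J_\pm$ be the matrices obtained by replacing $(\Sigma,B)$ with $(\Sigma+\sigma I,\ B\pm\nu I)$. For small parameters, their characteristic polynomials factor as $(p^2+c_1^\pm p+c_0^\pm)\chi_\pm(p)$, where $\chi_\pm$ is monic and has all its roots in the open left half-plane.

At $\sigma=0$, Eq. (13) gives $c_1^+<0<c_1^-$. These signs persist for small $\sigma>0$, and then $c_0^\pm>0$ because $\Sigma+\sigma I\succ0$. So $J_-$ is stable, while $J_+$ has two eigenvalues in the open right half-plane and is otherwise stable.

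For a quadratic form $\Gamma$, let $\dot\Gamma$ denote its derivative along $\mathcal V$. We construct three forms.

*An outer bound.* The difference $\mathcal V(\omega)-J_-\omega$ is bounded. A positive definite Lyapunov form $\Gamma_-$ for $J_-$ therefore satisfies $\dot\Gamma_-\le-\mu_-\Gamma_-+C_-$ for some $\mu_-,C_->0$. Put $r_-=\max\{2C_-/\mu_-,\ \Gamma_-(v,v)\}$.

*An invariant cone.* Split $\omega=\omega^c+\omega^s$ along the generalized kernel and the stable subspace of $J$. Choose $\mu>0$ and an inner product, with norm $|\cdot|$, in which these subspaces are orthogonal and

$$\langle\omega^s,J\omega^s\rangle\le-2\mu|\omega^s|^2,\qquad\langle\omega^c,J\omega^c\rangle\ge-\mu|\omega^c|^2.$$

The second bound is possible because $J$ is nilpotent on its generalized kernel. Let $\Gamma_0=|\omega^c|^2-|\omega^s|^2$. Since $\mathcal V(\omega)=J\omega+O(\nu|\omega|)$ globally, for small $\nu$ we have

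$$\dot\Gamma_0\ge-3\mu\Gamma_0+\tfrac\mu2|\omega|^2.$$

Also $\Gamma_0(v,v)>0$, because $(v,v)\in\ker J$.

*An inner bound.* On the cube $[-1,1]^{2K}$ we have $\mathcal V(\omega)=J_+\omega$. Projecting onto the unstable subspace of $J_+$ and using an adapted norm gives a form $\Gamma_+\ge0$ with $\dot\Gamma_+\ge\mu_+\Gamma_+$ on this cube, for some $\mu_+>0$. Its kernel is the stable subspace of $J_+$. For small $\nu$, this subspace is close to the stable subspace of $J$, so it meets $\{\Gamma_0\ge0\}$ only at zero. Hence there is $r_+>0$ such that $\Gamma_+\ge2r_+$ both at $(v,v)$ and on the part of $\{\Gamma_0\ge0\}$ outside the cube.

Let $\mathcal K=\{\Gamma_-\le r_-,\ \Gamma_0\ge0,\ \Gamma_+\ge r_+\}$. On this compact set, each form satisfies $\Gamma(\omega')=\Gamma(\omega)+\beta\dot\Gamma(\omega)+O(\beta^2)$, and $|\omega|$ is bounded below. The three differential inequalities preserve their respective constraints with a margin of order $\beta$. Outside the cube, the last constraint is preserved because $\Gamma_+(\omega)\ge2r_+$. ∎

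**Proof of Theorem 1(b).** Take the pair from Lemma 5. Apply Lemma 6 with $\nu$ so small that $h_k-\nu>-\rho_k$ and $b_k+\nu<\ell_k$ for all $k$. Choose $R$ with $\mathcal K\subset(-R,R)^{2K}$. For $|x+v_k|\le R$, set

$$\phi_k'(x)=\tilde\phi_k'(x+v_k)+(\mathcal Lv)_k,\qquad\psi_k'(x)=\tilde\psi_k'(x+v_k).$$

Outside this interval, continue both derivatives linearly until they reach zero, and keep them zero afterwards. Choose the slopes so small that $\phi_k''\ge-\rho_k$ and $\sup\psi_k''<\ell_k$ still hold almost everywhere. The functions $\phi_k,\psi_k$ are then bounded and have bounded Lipschitz derivatives. Define

$$g^{(k)}(x)=\big(\alpha_1x,\ \phi_k(x)/\alpha_2\big),\qquad f^{(k)}(u,u')=\psi_k(u/\alpha_1)+\alpha_2u',\tag{16}$$

with $\alpha_1=1$ and $\alpha_2$ large. Then $F^{(k)}=\phi_k+\psi_k$, and Assumptions 2–4 and 5(i) hold. Assumption 5(ii) holds because the Lipschitz constant of $g^{(k)}$ tends to $1$ as $\alpha_2\to\infty$.

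Let $U_t$ collect the first coordinates of the inner estimators, so that $Z_t=\phi'(X_t)+\psi'(U_t)$. Put $\omega_t=(\tilde X_t,\tilde U_t)=(X_t+v,\ U_t+v)$. With $x_0=0$ we have $\omega_0=(v,v)$. Whenever $\omega_t\in\mathcal K$, Eqs. (3)–(4) give $\omega_{t+1}=\omega_t+\beta\mathcal V(\omega_t)+O(\beta^2)$. By Lemma 6, for all small $\beta$ the sequence stays in $\mathcal K$. In particular, $\|\omega_t\|\ge r$ for some $r>0$ independent of $t$ and $\beta$.

The recursion $\tilde U_t=(1-a)\tilde U_{t-1}+a\tilde X_t$ gives $\sum_{t<T}\|\tilde U_t\|^2\le1/a+\sum_{t<T}\|\tilde X_t\|^2$. Hence

$$r^2T\le\frac1a+2\sum_{t<T}\|\tilde X_t\|^2.$$

On the box $\|X+v\|_\infty\le R$, Eq. (15) gives $\nabla\Phi(X)=(\Sigma+\sigma I)(X+v)$. Thus $\Phi$ is a strongly convex quadratic there, and $\mathcal G_t\ge\sigma^2\|\tilde X_t\|^2/K$. When $aT\ge2/r^2$, the average of $\mathcal G_t$ is at least $\sigma^2r^2/(4K)$. This proves (7). ∎

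**Proof of Theorem 2(b).** Put $h_k=-\gamma\rho_k/\bar\rho$ and $b_k=\gamma\ell_k/\bar\ell$. Since $\gamma<\min\{\bar\rho,\bar\ell\}$, we have $h_k>-\rho_k$ and $b_k<\ell_k$. Their means $(-\gamma,\gamma)$ form a critical pair for a single device, with $\mathcal L=0$, $v=1$ and $\chi(p)=p^2$.

Apply Lemma 6 to that pair, with $\nu$ small as before. Build the local functions from $(h_k,b_k)$ by (15)–(16), using the shift $1$ on every device and omitting the term $(\mathcal Lv)_k$.

The vectors $Z_t$ are uniformly bounded, so Lemma 3 gives $x_t^{(k)}-\bar x_t=O(\beta)$ uniformly in $t$. The same holds for the first coordinates $u_t^{(k)}$ of the estimators, which are averages of past models. Therefore $\omega_t=(\bar x_t+1,\ \bar u_t+1)$ satisfies $\omega_{t+1}=\omega_t+\beta\mathcal V(\omega_t)+O(\beta^2)$ on $\mathcal K$, where $\mathcal V$ is the single-device field. Since $F'(x)=\sigma(x+1)$ for $|x+1|\le R$, the preceding argument proves (7). ∎

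## A.3 Proofs of the Corollaries

**Proof of Corollary 1.** Take $\theta_k=1$ on type I and $\theta_k=0$ on type II. The first term of $M(\theta)$ is then at most $\gamma_{\rm loc}I$.

In $-v^\top\Theta\mathcal Lv$, an edge between devices of the same type contributes at most zero. An edge from a type I device $k$ to a type II device $j$ contributes

$$w_{kj}v_k(v_j-v_k)\le\frac{\sqrt2-1}2\,w_{kj}(v_k^2+v_j^2).$$

Summing over edges proves the bound. The alternating ring of Section 5.2 attains it, and there $w_{\rm cut}=2w$ can be arbitrarily close to $1$. ∎

**Proof of Corollary 2.** Assumption 5 holds with $\rho_k=C_fL_g$ and $\ell_k=C_g^2L_f$. The choices $\theta=\mathbf 0,\mathbf 1$ and the test vector $\mathbf 1$ show that both values in (2) equal $\eta\min\{C_fL_g,C_g^2L_f\}$. This proves convergence above that value.

For the converse, normalize $\eta=1$ and take the functions $\phi,\psi$ from the proof of Theorem 2(b) with $K=1$. We can arrange that $|\phi''|,|\psi''|\le\gamma'$ for some $\gamma'<\min\{C_fL_g,C_g^2L_f\}$. In (16), choose $\alpha_1<C_g$ and $\alpha_2<C_f$ with $\gamma'/\alpha_1^2\le L_f$ and $\gamma'/\alpha_2\le L_g$.

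Replace $\phi(x),\psi(x)$ by $s^2\phi(x/s),s^2\psi(x/s)$. This preserves the bounds on the second derivatives, scales the trajectory by $s$, and makes the first derivatives $O(s)$. For small $s>0$, Assumptions 2–4 hold with the prescribed constants.

Give this problem to every device. All local iterates then coincide, and both methods follow the single-device trajectory, which satisfies (7). ∎
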